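# How Sparse Can the Snapshots Be? Community Detection in Dynamic and Heterogeneous Networks with Changing Node Activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modularity of Zhang, Zhang and Dai (2022) for dynamic heterogeneous networks refits its null model in every snapshot, and so allows the activity of each node to change over time. We ask how sparse the snapshots can be when activities do change, and give necessary and sufficient conditions for recovering the common communities. A diverging total degree suffices if the expected number of edges in a snapshot is bounded away from zero. Below that level, assortative communities require snapshots with two edges, and general communities require snapshots with four. In the assortative case, a node type linked only to other types needs many more two-edge snapshots than there are nodes, whereas any diverging number suffices for a type with internal edges. The thresholds are attained without knowing the number of communities, and in polynomial time in the assortative case. We also show that the modularity above attains the optimal threshold on multi-partite networks, but collapses below an explicit signal strength on very sparse homogeneous ones.

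## 1 Introduction

Community detection seeks groups of nodes that connect to the rest of a network in the same way. Many networks have several types of nodes and are recorded as a sequence of snapshots. On a review platform, for example, users interact with other users and with businesses, while businesses have no edges among themselves. Building on Zhang and Cao (2017) and Zhang and Chen (2020), Zhang, Zhang and Dai (2022) proposed a modularity for finding common communities in such networks. Their theorem asserts consistency whenever $\lambda S\to\infty$, where $\lambda$ is the average degree of a snapshot and $S$ is the number of snapshots.

Their null model gives every node a new degree parameter in every snapshot, but the block model in their theorem has no such parameters. The difference matters. Suppose that $x_i=\pm1$ records the community of user $i$ and contributes a factor $1+t^2x_ix_j$ to the edge probabilities. Suppose also that her activity is $1+tx_i'$ by day and $1-tx_i'$ by night, where $x_i'=\pm1$. The pooled network then has edge probabilities proportional to
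$$(1+t^2x_ix_j)(1+t^2x_i'x_j'),$$
so no amount of pooled data can tell communities from schedules. One has to compare edges within a snapshot. How many edges does a snapshot need?

Block models with layer-specific degrees were considered by Paul and Chen (2016). The closest theoretical work is Agterberg, Lubberts and Arroyo (2025), who characterize identifiability and prove exponential error bounds when every layer has degrees of order at least $\log n$. Park and Arroyo (2026) treat mixed memberships. Results for much sparser layers keep the degree parameters fixed in time (Bhattacharyya and Chatterjee, 2020) or omit them. In particular, Lei, Zhang and Zhu (2024) establish the threshold $\lambda S\to\infty$ for two equal blocks with two possible connectivity matrices, assuming a diverging number of edges per layer.

We determine the thresholds when activities and connectivity matrices vary arbitrarily within fixed bounds. The condition $\lambda S\to\infty$ remains sufficient down to $\lambda\asymp1/n$, far below the logarithmic degrees previously assumed for this model. For sparser snapshots there are three different thresholds, depending on assortativity and on whether the node type has internal edges. In two of the three cases, consistency is possible in a range where the minimax error is at least polynomial, in contrast to the usual exponential rates (Gao et al., 2018).

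Several ingredients are borrowed. We use weak regularity partitions (Frieze and Kannan, 1999), edge splitting followed by node-wise refinement (Abbe and Sandon, 2015), and moment matching (see Wu and Yang, 2020). Removing stratum effects by cross-products goes back to Mantel and Haenszel (1959). Four observations also appear in unbiased measures of dependence (Bergsma and Dassios, 2014; Kong, 2026). The new step is to show that moments too low to identify the communities still confine them, approximately, to a list of bounded size.

Section 2 sets up the notation, Section 3 describes the algorithm, Section 4 states the results and Section 5 discusses them. All proofs are in the supplement.

## 2 Community Detection with Changing Activity

### 2.1 Notation

There are $n$ nodes, divided into types $V^{[1]},\dots,V^{[L]}$ of sizes $n_1,\dots,n_L$. A fixed collection of pairs $\{l_1,l_2\}$, possibly with $l_1=l_2$, lists the edge types, and every node type occurs in at least one. A *dyad* is an unordered pair of distinct nodes whose types form an edge type. For each dyad and each $s\in[S]$ we observe an edge indicator $A_{ij}(s)$ with mean $\rho\,p_{ij}(s)$, where $\rho$ controls the sparsity. Put
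$$\lambda=n\rho,\qquad \mu=n^2\rho,\qquad N_k=S\min(\mu,\mu^k).$$
A snapshot has of order $\mu$ edges on average. The number $N_k$ is the order of the expected number of edges lying in snapshots with at least $k$ edges.

We recover the communities one type at a time, so let $V=V^{[1]}$. We call $V$ *self-linked* if $\{1,1\}$ is an edge type, and in that case set $V'=V$. Otherwise $V'$ is any type linked to $V$.

Write $\operatorname{av}$ for the average over $s\in[S]$. A *box* is a product of node sets. For an array $G$, let $G(R)$ be the sum of its entries over a box $R$, and let $\|G\|_\square=\max_R|G(R)|$. If $\mathcal P$ consists of a partition of each coordinate into cells, then $G_{\mathcal P}$ is $G$ averaged over each product of cells.

### 2.2 Modularity function

For an ordered pair of linked types, let $d_i(s)$ denote degrees within that edge type, and let $m(s)$ be the sum of the entries of its adjacency matrix. Put $M_{ij}(s)=A_{ij}(s)-d_i(s)d_j(s)/m(s)$, with $0/0=0$. The modularity of Zhang, Zhang and Dai (2022) for a labeling $e$ is
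$$Q(e)=\frac1{L^2}\sum_{(l_1,l_2)}\frac{\sum_s\sum_{i,j}M^{[l_1l_2]}_{ij}(s)\,1(e_i=e_j)}{\sum_s m^{[l_1l_2]}(s)}.$$
Let $Q^*$ be the version in which $M_{ij}(s)$ uses the configuration model denominator $m(s)-1$ when $l_1=l_2$ (see Paul and Chen, 2016). For multi-partite networks, $Q^*=Q$.

### 2.3 Count arrays

For $I\subset V$ and $X\subset V'$, let $p_s(I,X)=n^{-2}\sum_{i\in I,j\in X}p_{ij}(s)$. Define an array on $(V\times V')^k$ by
$$G_k(I_1\times X_1\times\cdots\times I_k\times X_k)=\operatorname{av}\prod_{r=1}^kp_s(I_r,X_r).$$

To estimate it, set $q=\lceil\mu\rceil$ and $\nu=\mu/q$, so that $Sq\nu^k\asymp N_k$. Give each edge between $V$ and $V'$ an independent uniform color in $[q]$. A *slice* is one color class of one snapshot, and it is *retained* if it has at most $B$ edges, where $B$ is a constant. Define
$$\hat G_k(i_1,j_1,\dots,i_k,j_k)=\frac{\#\{\text{retained slices in which }\{i_1,j_1\},\dots,\{i_k,j_k\}\text{ are distinct edges}\}}{Sq\nu^k}.$$

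We compare node sets through the minors
$$\Delta_s(I,J;X,Y)=p_s(I,X)p_s(J,Y)-p_s(I,Y)p_s(J,X).$$
In a degree-corrected block model these vanish when $I$ and $J$ lie in one community, whatever the activities.

## 3 Splitting and Merging

We distinguish three cases; the assortative and general classes are defined in Section 4. Each case has two orders $(k_1,k_2)$ and an array $G$ built from $G_{k_1}$.

| Case | Setting | $(k_1,k_2)$ | Array $G$ |
|---|---|---|---|
| I | assortative, $V$ self-linked | $(1,2)$ | $G_1$ |
| II | assortative, $V$ not self-linked | $(2,2)$ | $G(I\times X)=\operatorname{av}\Delta_s(I,V;X,V')$ |
| III | general | $(2,4)$ | $G_2$ |

We also put
$$F(H,I,J;X,Y)=\begin{cases}\operatorname{av}\Delta_s(H,J;X,Y),&k_2=2,\\ \operatorname{av}\{\Delta_s(H,J;X,Y)\,\Delta_s(I,J;X,Y)\},&k_2=4.\end{cases}$$
On expansion, $F$ is a signed sum of at most four values $G_{k_2}(R)$, each box having first side $H$. Substituting count arrays gives estimates $\hat G$ and $\hat F$.

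The algorithm uses $\hat G$ to split the nodes into a bounded number of cells. These separate the communities, but may also separate nodes that merely have different schedules. It then uses $\hat F$ to undo the unnecessary splits.

**Algorithm 1.** *Input:* the snapshots, the case, $\rho$, a small $\delta>0$ and an integer $B$.

- **Step 1.** Independently send each edge to $A^{(1)}$ with probability $\delta$, and otherwise to $A^{(2)}$. Compute $\hat G$ from $A^{(1)}$, with $\delta\mu$ in place of $\mu$. Compute $\hat F$ from $A^{(2)}$, with $\mu$ unchanged.
- **Step 2 (split).** Start from the trivial partitions $\mathcal P$. Find a box $R$ with $|(\hat G-\hat G_{\mathcal P})(R)|\ge c_0\|\hat G-\hat G_{\mathcal P}\|_\square$, where $c_0$ is given in Remark 1. If the left side exceeds $\delta^2$, refine each partition by the corresponding side of $R$ and repeat, for at most $\delta^{-5}$ rounds. A *patch* of $V$ (of $V'$) is a union of final cells of the first (second) coordinate.
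- **Step 3 (merge).** Let $\hat D(H,I,J)=\max|\hat F(H,I,J;X,Y)|$ over patches $X,Y$ of $V'$. Call a patch $E$ of $V$ *admissible* if $\hat D(I,I,J)\le\sqrt\delta$ for all patches $I,J\subset E$. Partition $V$ into as few admissible patches $\hat V_1,\dots,\hat V_{\hat K}$ as possible, using the single part $V$ if there is no such partition. Call this labeling $\tilde z$.
- **Step 4 (reassign).** Set $\hat z_i=a$ if $\hat D(\{i\},\hat V_a,\hat V_b)>\hat D(\{i\},\hat V_b,\hat V_a)$ for all $b\ne a$. If there is no such $a$, set $\hat z_i=\tilde z_i$.

*Output:* the labelings $\tilde z$ and $\hat z$.

**Remark 1 (time complexity).** For any matrix, a box attaining an absolute fraction $c_0>0$ of the cut norm can be found in deterministic polynomial time (Alon and Naor, 2006). For fixed $\delta$, the algorithm is therefore polynomial in $n$ and $S$ in Cases I and II, although its constants are too large for practical use. In Case III, Step 2 uses exhaustive search. The low-degree bound of Lei, Zhang and Zhu (2024) suggests that no polynomial method reaches the threshold throughout that case.

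## 4 Consistency

Fix $0<\gamma\le\gamma_0$, where $\gamma_0$ is a small absolute constant. Assume $n_l\ge4\gamma n$ for all $l$ and $\rho\le\gamma^3/2$. We let $n\to\infty$, with $S$ and $\rho$ depending on $n$.

**Dynamic heterogeneous block model with changing activity**

1. Node $i$ has a label $z_i\in[K]$, where $K\ge2$ is unknown. Every community contains at least $\gamma n$ nodes of each type.
2. Edges are independent over dyads and snapshots, and
$$p_{ij}(s)=w_i(s)\,w_j(s)\,\theta_{z_iz_j}(s).$$
The activities $w$ and matrices $\theta$ may depend on the edge type. Within a type, $\theta(s)$ is symmetric and the formula also defines $p_{ii}(s)$.
3. All $w_i(s)$ and $\theta_{ab}(s)$ lie in $[\gamma,1/\gamma]$ and are otherwise arbitrary.

Let $V_a$ and $V_a'$ be the nodes of $V$ and $V'$ with label $a$. The following conditions are written for $(V,V')$ and are imposed on every ordered pair of linked types. The *general class* requires
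$$\operatorname{av}\sum_{u,v}(\theta_{au}\theta_{bv}-\theta_{av}\theta_{bu})^2\ge\gamma\qquad(a\ne b).\tag{1}$$
Some such condition is needed, since two communities whose rows are always proportional differ only in activity.

Next put $T_{ab}(s)=p_s(V_a,V_b')/p_s(V,V')$ and $W_{ab}=T_{ab}-T_{a\cdot}T_{\cdot b}$, where a dot denotes summation. The *assortative class* requires instead
$$W_{ab}(s)\le0\ \text{ for all }s,\qquad\operatorname{av}W_{ab}\le-\gamma\qquad(a\ne b).\tag{2}$$
This is the sign condition of Zhang, Zhang and Dai (2022), imposed on each snapshot and edge type.

Let $\operatorname{err}(e)$ be the fraction of $V$ misclassified by $e$, minimized over relabelings. An estimator is *consistent* if $\sup\mathbb E\operatorname{err}\to0$, where the supremum is over the class. Positive constants $c,C$ depend only on $\gamma$. Constants $c',C'$ may also depend on fixed tuning and accuracy parameters.

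**Theorem 1.** *In each of Cases I–III, a consistent estimator exists if and only if*
$$N_{k_1}/n\to\infty\quad\text{and}\quad N_{k_2}\to\infty.\tag{3}$$
*Under (3), $K$ can also be estimated consistently. For large $n$, exact recovery with probability at least $1-1/n$, uniformly over the class, is possible if $N_{k_2}\ge Cn\log n$ and impossible if $N_{k_2}\le cn\log n$.*

If $\mu$ is bounded away from zero, (3) reduces to $\lambda S\to\infty$ in all three cases. For $\mu\le1$ the requirements are as follows.

| Case | Consistency | Exact recovery |
|---|---|---|
| I | $S\gg\max(n/\mu,\ \mu^{-2})$ | $S\gtrsim\mu^{-2}n\log n$ |
| II | $S\gg n/\mu^2$ | $S\gtrsim\mu^{-2}n\log n$ |
| III | $S\gg\max(n/\mu^2,\ \mu^{-4})$ | $S\gtrsim\mu^{-4}n\log n$ |

At $\mu=1/n$, for example, consistency requires $S\gg n^2$, $S\gg n^3$ and $S\gg n^4$, respectively. Pooling snapshots cannot avoid these limits, since they apply to all estimators. Theorem 1 follows from the next two results.

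**Theorem 2.** *For every sufficiently small $\delta$ there is a $B$ such that Algorithm 1 has the following properties for large $n$, uniformly over the class.*

*(a) If $N_{k_1}\ge C'n$, then $\hat K=K$ and $\operatorname{err}(\tilde z)\le C\delta^{1/8}$ with probability at least $1-C'e^{-c'N_{k_2}}$.*

*(b) $\mathbb E\operatorname{err}(\hat z)\le C'e^{-c'N_{k_2}/n}$.*

**Theorem 3.** *For large $n$, every estimator satisfies the following bounds, even if it is told that $K=2$ and is given all labels outside $V$.*

*(a) $\sup\mathbb E\operatorname{err}\ge c\,e^{-CN_{k_1}/n}$.*

*(b) $\sup\mathbb P\{\operatorname{err}\ge h/(2n_1)\}\ge\frac12e^{-ChN_{k_2}/n}$ for every integer $1\le h\le n_1/4$.*

When $N_{k_2}/n\to\infty$, the minimax error is thus $\exp\{-\Theta(N_{k_2}/n)\}$ in Case II, and in all cases if $\mu\ge1$. If instead $C\le N_{k_2}\le n$, taking $h=\lceil n/N_{k_2}\rceil$ shows that the minimax error is at least $c/N_{k_2}$, however large the total degree is. Cases I and III allow consistency in this range, even though most nodes may never appear in a snapshot with $k_2$ edges.

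We now turn to the modularity itself.

**Theorem 4.** *(a) If $N_2/n\to\infty$, any maximizer of $Q^*$ is consistent over the assortative class. The maximum may be taken over all labelings or over those with at most $K$ labels.*

*(b) Let $L=1$ and $p_{ij}(s)=1+\beta x_ix_j$, where $x\in\{\pm1\}^n$, $\sum_ix_i=o(n)$ and $\beta\in(0,1)$ is fixed. Let $\mu$ be fixed, let $S/n\to\infty$, and put*
$$\beta_*(\mu)=\frac{1-e^{-\mu/2}}{\mu-1+e^{-\mu/2}}.$$
*If $\beta>\beta_*$, a maximizer of $Q$ over $\{\pm1\}^n$ has error $o_P(1)$. If $\beta<\beta_*$, it places $n-o_P(n)$ nodes in one community.*

By part (a), the original modularity attains the optimal threshold on assortative multi-partite networks. The model in part (b) satisfies the hypotheses of Theorem 1 of Zhang, Zhang and Dai (2022), so that theorem does not hold as stated when snapshots have boundedly many edges. Replacing $Q$ by $Q^*$ removes this failure. However, $Q^*$ gains nothing from one-edge snapshots (see (S6)), and Case I relies on them.

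## 5 Discussion

Changing activity leaves the order of the recovery threshold unchanged as long as activities stay constant for long enough to observe about one edge in the whole network. When they change faster, the edge types matter. Within a type, synchronized activity can imitate assortative communities but cannot erase them from the pooled network. Between types it can erase them completely, as the proof of Theorem 3(a) shows.

We have assumed independent snapshots, bounded activity ratios, a bounded number of communities and a known sparsity level. Agterberg, Lubberts and Arroyo (2025) allow much stronger degree heterogeneity in their denser regime. We have not determined the constants in the exponents, or the exact minimax rate when $N_{k_2}\le n$.

# Supplementary Materials

## S1 Proof of Theorem 2

### S1.1 Population quantities

Write $w(I)=\sum_{i\in I}w_i(s)$, so that $w(I)\asymp|I|$. For $I\subset V_a$ and $J\subset V_b$,
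$$\Delta_s(I,J;V_u',V_v')=n^{-4}w(I)w(J)w(V_u')w(V_v')(\theta_{au}\theta_{bv}-\theta_{av}\theta_{bu}).\tag{S1}$$

Suppose (2) holds. The rows of $W$ sum to zero, so $W_{aa}(s)\ge0$ and $\operatorname{av}W_{aa}\ge\gamma$. For $a\ne b$ we have $T_{bb}\ge T_{b\cdot}T_{\cdot b}$ and $T_{ab}T_{ba}\le T_{a\cdot}T_{\cdot a}T_{b\cdot}T_{\cdot b}$. Hence $T_{aa}T_{bb}-T_{ab}T_{ba}\ge W_{aa}T_{b\cdot}T_{\cdot b}$, which gives
$$\theta_{aa}\theta_{bb}-\theta_{ab}\theta_{ba}\ge cW_{aa}\ge0\quad\text{for every }s.\tag{S2}$$
Also, for $i\in V_a$ and $j\in V_b'$, with $a=b$ allowed,
$$\Delta_s(\{i\},V;\{j\},V')=\frac{w_iw_j\,p_s(V,V')^2}{w(V_a)w(V_b')}\,W_{ab},\tag{S3}$$
and the factor multiplying $W_{ab}$ is of order $n^{-2}$.

In all three cases, $F$ has the following properties.

- **(F1)** If $H$ and $J$ lie in the same community, then $F(H,I,J;X,Y)=0$ for all $I,X,Y$.
- **(F2)** If $H,I\subset V_a$ and $J\subset V_b$ with $a\ne b$, then $F(H,I,J;V_u',V_v')\ge c|H||I||J|^2/n^4$ for some $u,v$.
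- **(F3)** Changing one of $I,J,X,Y$ in $\tau n$ nodes changes $F$ by at most $C\tau|H|/n$. Changing $H$ in $\tau n$ nodes changes it by at most $C\tau$.

Property (F1) holds because $p_s(H,\cdot)$ and $p_s(J,\cdot)$ are proportional. In Cases I and II, (F2) follows from (S1) and (S2) with $(u,v)=(a,b)$. In Case III it follows from (S1) and (1) by summing over $u,v$. Property (F3) holds because $p$ is bounded.

### S1.2 Concentration

**Lemma S1.** *Suppose only that the edges are independent and $0\le p\le\gamma^{-3}$. Let $k\le4$ and $\epsilon>0$, and let $B$ be a sufficiently large constant. For large $n$, every $\tau\in[1/n,1]$ and every box $R$ whose first side has at most $\tau n$ nodes,*
$$\mathbb P\{|\hat G_k(R)-G_k(R)|>\epsilon\tau\}\le4e^{-c'\tau N_k}.$$

*Proof.* A given slice of snapshot $s$ contains the dyads independently, with probabilities $\nu p_{ij}(s)/n^2$. Let $r$ be its number of edges, and let $U$ count the tuples in $R$ that it contains as $k$ distinct edges. Then $\mathbb Er\le C$ and $\mathbb EU\le C\tau\nu^k$.

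At most $C\tau n^{2k-1}$ tuples in $R$ contain a loop or a repeated dyad. Summing over slices therefore gives
$$(Sq\nu^k)^{-1}\sum\mathbb EU=G_k(R)+O(\tau/n).$$
Conditioning on the presence of a tuple and using Markov's inequality gives $\mathbb E\{U1(r>B)\}\le C\,\mathbb EU/(B-k)$. The bias of $\hat G_k(R)$ is thus at most $\epsilon\tau/2$ for large $B$ and $n$.

Write $U1(r\le B)=U'-U''$, where $U'=\min\{U,(2B)^k\}$ and $U''=U'1(r>B)$. Both are increasing functions of the slice, are bounded by $(2B)^k$, and have second moment at most $C'\tau\nu^k$.

For a fixed dyad and snapshot, at most one of the $q$ color indicators equals one, and different such groups are independent. The indicators are therefore negatively associated. For increasing functions of disjoint subfamilies, the moment generating function of the sum is then at most the product of the individual ones (Dubhashi and Ranjan, 1998). So Bernstein's inequality applies to $\sum U'$ and to $\sum U''$. Each deviates from its mean by more than $\epsilon\tau Sq\nu^k/4$ with probability at most $2e^{-c'\tau N_k}$. ∎

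### S1.3 The splitting step

**Lemma S2.** *If $N_{k_1}\ge C'n$, then with probability at least $1-C'e^{-c'N_{k_1}}$ there is a partition of $V$ into patches $\bar V_1,\dots,\bar V_K$ with $|\bar V_a\triangle V_a|\le C\delta n$ for all $a$. The same holds for $V'$.*

*Proof.* The network $A^{(1)}$ follows the model with sparsity $\delta\rho$. Lemma S1 with $\tau=1$ and a union bound over at most $2^{4n}$ boxes give $\|\hat G-G\|_\square\le\delta^2/4$ with the stated probability. We work on this event. Averaging over cells does not increase the cut norm, so
$$\|(\hat G-\hat G_{\mathcal P})-(G-G_{\mathcal P})\|_\square\le\delta^2/2\quad\text{for every }\mathcal P.$$

Let $d\in\{2,4\}$ be the number of coordinates of $G$. Its Euclidean norm satisfies $\|G\|_2^2\le Cn^{-d}$. When a box $R$ refines $\mathcal P$ to $\mathcal P'$, we have $|(G_{\mathcal P'}-G_{\mathcal P})(R)|=|(G-G_{\mathcal P})(R)|\ge\delta^2/2$. By orthogonality and the Cauchy–Schwarz inequality,
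$$\|G_{\mathcal P'}\|_2^2-\|G_{\mathcal P}\|_2^2\ge\delta^4/(4n^d).$$
Hence Step 2 stops within $C\delta^{-4}<\delta^{-5}$ rounds, and then $\|G-G_{\mathcal P}\|_\square\le C\delta^2$.

Fix $a\ne b$. From each cell $E$ of the first coordinate, take $\min(|E\cap V_a|,|E\cap V_b|)$ nodes of each of the two communities. This gives sets $I\subset V_a$ and $J\subset V_b$ of a common size $\tau n$. They meet every cell equally, so $G_{\mathcal P}$ does not distinguish them. For every box $R'$ in the remaining coordinates, it follows that
$$|G(I\times R')-G(J\times R')|\le C\delta^2.\tag{S4}$$
We show that $\tau\le C\delta$.

*Case I.* Apply (S4) with $R'=I$ and $R'=J$. By (S2),
$$\begin{aligned}C\delta^2&\ge n^{-2}\operatorname{av}\{\theta_{aa}w(I)^2-2\theta_{ab}w(I)w(J)+\theta_{bb}w(J)^2\}\\&\ge2n^{-2}\operatorname{av}\{w(I)w(J)(\sqrt{\theta_{aa}\theta_{bb}}-\theta_{ab})\}\ge c\tau^2.\end{aligned}$$

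*Case II.* By (S3), $G(I\times V_a')\ge c\tau$ and $G(J\times V_a')\le0$. Thus $\tau\le C\delta^2$.

*Case III.* Put $y_u=p_s(I,V_u')-p_s(J,V_u')$. Applying (S4) with $R'=V_u'\times I\times V_u'$ and $R'=V_u'\times J\times V_u'$ gives $\operatorname{av}y_u^2\le C\delta^2$. Moreover,
$$\Delta_s(I,J;V_u',V_v')=y_up_s(J,V_v')-y_vp_s(J,V_u').$$
Square this identity, sum over $u,v$ and average over $s$. By (S1) and (1), we obtain $c\tau^4\le C\tau^2\delta^2$.

Now assign each cell to its most frequent community. Summing the bound on $\tau$ over pairs $a\ne b$ shows that at most $C\delta n$ nodes are misassigned. Exchanging rows and columns gives the result for $V'$. ∎

### S1.4 The merging step

Given $A^{(1)}$, the edges of $A^{(2)}$ are independent with probabilities $\rho\tilde p$, where
$$\tilde p=(1-A^{(1)})\frac{(1-\delta)p}{1-\delta\rho p},\qquad0\le p-\tilde p\le C(\delta+A^{(1)})$$
entrywise. Let $\tilde G_k$ be the array defined from $\tilde p$. For a box $R$ with first side $H$, replacing one factor at a time gives
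$$|\tilde G_k(R)-G_k(R)|\le C\operatorname{av}\Big\{(p-\tilde p)_s(H,V')+\frac{|H|}{n}(p-\tilde p)_s(V,V')\Big\}.\tag{S5}$$
Since $\rho p\le1/2$, Chernoff's bound gives $\sum_{s,i,j}A^{(1)}_{ij}(s)\le\delta Sn^2$ except with probability $e^{-c'Sn^2}$. On this event, (S5) is at most $C\delta$. Note that $N_{k_2}\le N_{k_1}\le Sn^2$.

Condition on $A^{(1)}$ and its colors. The patches are then fixed, and there are at most $C'$ of them. Lemma S1, applied to $\tilde p$, shows that $|\hat F-F|\le C\delta$ whenever all five arguments are patches, except with probability $C'e^{-c'N_{k_2}}$. This union bound does not grow with $n$. We work on these events and that of Lemma S2.

By (F1) and (F3), patches $I,J\subset\bar V_a$ satisfy $\hat D(I,I,J)\le C\delta\le\sqrt\delta$. Every $\bar V_a$ is therefore admissible, and $\hat K\le K$.

Conversely, let $E$ be admissible and $a\ne b$. Take $I=E\cap\bar V_a$ and $J=E\cap\bar V_b$, and let $X,Y$ range over the patches $\bar V_u'$. By (F2) and (F3),
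$$c\,|E\cap V_a|^2|E\cap V_b|^2/n^4\le\sqrt\delta+C\delta.$$
So all but $C\delta^{1/8}n$ nodes of $E$ belong to its most frequent community. There are at most $K$ parts and each community has at least $\gamma n$ nodes in $V$. For small $\delta$, each community must then be the most frequent one in exactly one part. Thus $\hat K=K$ and, after relabeling, $|\hat V_a\triangle V_a|\le C\delta^{1/8}n$. This proves (a).

### S1.5 The reassignment step

Part (b) is trivial if $N_{k_2}<C'n$, after enlarging its leading constant. Otherwise the events above hold with probability at least $1-C'e^{-c'N_{k_2}}$.

Fix $i\in V_a$. Except with probability $e^{-c'Sn}$, we have $\sum_{s,j}A^{(1)}_{ij}(s)\le\delta Sn$, and then (S5) with $H=\{i\}$ is at most $C\delta/n$. Apply Lemma S1 with $\tau=1/n$, again conditionally on $A^{(1)}$ and its colors. Except with probability $C'e^{-c'N_{k_2}/n}$, we get $|\hat F-F|\le C\delta/n$ for $H=\{i\}$ and all patches $I,J,X,Y$.

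On the intersection of these events, (F1)–(F3) give, for every $b\ne a$,
$$\hat D(\{i\},\hat V_a,\hat V_b)\ge(c-C\delta^{1/8})/n,\qquad\hat D(\{i\},\hat V_b,\hat V_a)\le C\delta^{1/8}/n.$$
Hence $\hat z_i=a$ for small $\delta$. Averaging over $i$ proves (b). ∎

## S2 Proof of Theorem 3

The *overlap* of two laws $P,P'$ is $\sum\min(P,P')$. It bounds from below the sum of the two error probabilities of any test between them.

**Lemma S3.** *Let $p,p'$ be random arrays with entries in $[0,4]$ that agree on all dyads avoiding a fixed set $H$ of $h$ nodes. Suppose $\mathbb E\prod_{f\in\mathcal F}p_f=\mathbb E\prod_{f\in\mathcal F}p'_f$ for every set $\mathcal F$ of fewer than $k$ dyads. Generate $S$ snapshots from independent copies of $p$, or from independent copies of $p'$. The two resulting laws have overlap at least $e^{-ChN_k/n}$.*

*Proof.* The overlap of product laws is at least the product of the overlaps, so we may take $S=1$. Suppose first that $\mu\le1/16$. The probability of an edge set $\mathcal E$ is
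$$\sum_{\mathcal F\supset\mathcal E}(-1)^{|\mathcal F\setminus\mathcal E|}\rho^{|\mathcal F|}\,\mathbb E\prod_{f\in\mathcal F}p_f.$$
A set $\mathcal F$ contributes to the difference of the two laws only if it has $r\ge k$ dyads, one of which meets $H$. There are at most $hn^{2r-1}/(r-1)!$ such sets of size $r$, and each occurs for $2^r$ sets $\mathcal E$. Hence
$$\|P-P'\|_1\le\frac hn\sum_{r\ge k}\frac{(8\mu)^r}{(r-1)!}\le\frac hn(8\mu)^ke^{8\mu}\le1.$$
The overlap is $1-\frac12\|P-P'\|_1\ge e^{-\|P-P'\|_1}$, as required.

If $\mu>1/16$, couple the two graphs to agree on dyads avoiding $H$. With probability at least $(1-4\rho)^{2hn}\ge e^{-Ch\mu/n}$, neither has an edge meeting $H$. In this range $\mu\le C\min(\mu,\mu^k)$. ∎

We use labels $x_i=\pm1$. Choose $\Omega\subset V$ of size $\lfloor n_1/4\rfloor$. Fix labels on $V\setminus\Omega$ and on each other type, splitting each as evenly as possible, and let the labels on $\Omega$ vary. Within this family, the misclassification distance equals the Hamming distance divided by $n_1$.

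With $t=1/8$, define a $2\times2$ matrix indexed by $x,y\in\{\pm1\}$:
$$\psi_\zeta(x,y)=1+t\zeta(x+y)+t^2xy,\qquad\det\psi_\zeta=4t^2(1-\zeta^2).$$
Its entries lie in $[1/2,2]$ when $|\zeta|\le2$. For $\xi=\pm1$ it factors as $\psi_\xi(x,y)=(1+t\xi x)(1+t\xi y)$, a product of activities.

When $K=2$, we have $W_{12}=W_{21}=-\det T$. In the models below, $w$ and $\theta$ lie in $[1/2,2]$ and each community holds at least a quarter of each type. For $\gamma_0$ small enough, (2) therefore holds if $\det\theta(s)\ge1/16$ for all $s$, and (1) holds if $|\det\theta(s)|\ge1/16$ for all $s$.

Throughout, $\xi$ is a uniform random sign, and all random parameters are redrawn independently for each snapshot. Every realization belongs to the relevant class, so the maximal risk is at least the risk under the mixture.

*Proof of (b).* Let $x,x'$ in the family differ on a set $H$ of $h$ nodes. In Cases I and II take $\zeta=0$. In Case III let $\zeta$, independently of $\xi$, take the values $-2,0,2$ with probabilities $1/8,3/4,1/8$. In each case, $\zeta$ and $\xi$ have the same moments of all orders below $k_2$. On every dyad, set
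$$p_{ij}=\psi_\zeta(x_i,x_j)\,\psi_\xi(x_i',x_j'),\qquad p_{ij}'=\psi_\xi(x_i,x_j)\,\psi_\zeta(x_i',x_j').$$
The first model has labels $x$, matrix $\psi_\zeta$ and activities $1+t\xi x_i'$. The second has labels $x'$, the same matrix and activities $1+t\xi x_i$.

The two arrays agree on dyads avoiding $H$. A product over fewer than $k_2$ dyads has degree below $k_2$ in each of $\zeta$ and $\xi$, so its expectation is unchanged when they are exchanged. Lemma S3 therefore applies with $k=k_2$. No labeling is at distance less than $h/(2n_1)$ from both $x$ and $x'$, and (b) follows.

*Proof of (a).* For each $x$ in the family, use the following model.

- Case I: $w_i=1$ and $\theta=\psi_0$.
- Case II: $\theta=\psi_0$, with $w_i=1+t\xi x_i$ on $V$ and $w_j=1-t\xi x_j$ outside $V$. A dyad meeting $V$ has exactly one end in $V$, so $\mathbb Ep_{ij}=(1-t^2x_ix_j)(1+t^2x_ix_j)=1-t^4$.
- Case III: $w_i=1$ and $\theta(x,y)=1+t\xi xy$. Here $|\det\theta|=4t$ and $\mathbb Ep_{ij}=1$.

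For two labelings that differ at one node of $\Omega$, Lemma S3 applies with $h=1$ and $k=k_1$. Replace the estimator by a nearest member of the family, which at most doubles its loss. Under the uniform prior on the family, each label in $\Omega$ is then wrong with probability at least $\frac12e^{-CN_{k_1}/n}$. Summing over $\Omega$, as in Assouad's lemma, proves (a). ∎

## S3 Proof of Theorem 1

Under (3), Theorem 2(a) gives $\mathbb P(\hat K=K)\to1$ uniformly and $\limsup_n\sup\mathbb E\operatorname{err}(\tilde z)\le C\delta^{1/8}$ for every small fixed $\delta$. Letting $\delta\to0$ slowly enough gives consistency, and preserves polynomial running time in Cases I and II.

If (3) fails, then $N_{k_1}/n$ or $N_{k_2}$ is bounded along a subsequence. Theorem 3(a), or Theorem 3(b) with $h=\lfloor n_1/4\rfloor$, then rules out consistency.

For exact recovery, sufficiency follows from Theorem 2(b) and the bound $\mathbb P(\operatorname{err}>0)\le n\,\mathbb E\operatorname{err}$. Necessity follows from Theorem 3(b) with $h=1$. ∎

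## S4 Proof of Theorem 4

*Proof of (a).* Let $(V,V')$ denote any ordered pair of linked types, and let $r$ be the number of edges between them in snapshot $s$. Put $g(r)=r$ if $V\ne V'$, and $g(r)=2r-1$ if $V=V'$. In the latter case, add $d_i(s)/g(r)$ to the diagonal of the modularity matrix of $Q^*$. This does not change the maximizers. Expanding the degrees shows that the resulting matrix $M_s$ satisfies
$$M_s(I\times X)=\frac1{g(r)}\sum A_{ij}(s)A_{i'j'}(s)\,1_I(i)\{1_X(j)-1_X(j')\},\tag{S6}$$
where the sum is over $(i,j),(i',j')\in V\times V'$ representing distinct dyads. For $V\ne V'$, this is the Mantel–Haenszel cross-product.

We first compute the mean. Let $\omega_s=\mathbb E\{1/g(r+2)\}$, and let $r^-$ count the edges outside two given dyads. Jensen's and Chernoff's inequalities give $\omega_s\asymp(1+\mu)^{-1}$ and $\mathbb E(r^-+2)^{-2}\le C(1+\mu)^{-2}$. Since $r-r^-$ is independent of $r^-$ and has mean at most $C\rho$,
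$$0\le\mathbb E\{1/g(r^-+2)\}-\omega_s\le C\rho(1+\mu)^{-2}\le C\omega_s/n^2.$$
Consequently, uniformly in $I$ and $X$,
$$\mathbb EM_s(I\times X)=\omega_s\mu^2\{\Delta_s(I,V;X,V')+O(1/n)\}.$$
Put $\Gamma_{ij}=\mu^2\sum_s\omega_s\Delta_s(\{i\},V;\{j\},V')$. By (S3) and (2), $\Gamma_{ij}\ge cN_2/n^2$ if $z_i=z_j$, and $\Gamma_{ij}\le-cN_2/n^2$ otherwise.

Next, for fixed $\epsilon>0$, the sum $\sum_sM_s(I\times X)$ deviates from its mean by more than $\epsilon N_2$ with probability at most $2e^{-c'N_2}$. We check this in two ranges.

- If $\mu\ge1$, note that adding an edge changes (S6) by at most $C$. Exposing the dyads one at a time gives a martingale with bounded increments and total conditional variance at most $CS\mu$. Bernstein's inequality for martingales (Freedman, 1975) applies.
- If $\mu<1$, use $|M_s(I\times X)|\le Cr1(r\ge2)$ and $\mathbb E\{r^2e^r1(r\ge2)\}\le C\mu^2$. Bernstein's inequality for the independent snapshots applies.

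A union bound over at most $4^n$ boxes shows that $Z=\sum_sM_s-\Gamma$ satisfies $\|Z\|_\square=o_P(N_2)$, uniformly over the class. For any labeling $e$, attach independent uniform signs $\sigma$ to its labels. Then
$$\Big|\sum_{i,j}Z_{ij}1(e_i=e_j)\Big|=\Big|\mathbb E_\sigma\sum_{i,j}Z_{ij}\sigma_{e_i}\sigma_{e_j}\Big|\le4\|Z\|_\square.$$

With probability tending to one, every normalizer $\sum_sm(s)$ is of order $S\mu$. Let $\mathrm{dis}(e)$ count the pairs $(i,j)$ of linked types for which $1(e_i=e_j)\ne1(z_i=z_j)$. Uniformly in $e$,
$$Q^*(z)-Q^*(e)\ge\frac{N_2}{S\mu}\{c\,\mathrm{dis}(e)/n^2-o_P(1)\}.$$
A maximizer therefore has $\mathrm{dis}(e)=o_P(n^2)$. For each $a$, some $j_a\in V_a'$ lies in only $o_P(n)$ of these pairs, so $\{i\in V:e_i=e_{j_a}\}$ differs from $V_a$ in $o_P(n)$ nodes. This proves consistency.

*Proof of (b).* The entries of $M(s)$ sum to zero. Maximizing $Q$ is thus the same as maximizing $\sum_sY_s(e)$, where
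$$Y_s(e)=2\sum e_ie_j-\frac1{2r}\Big\{\sum(e_i+e_j)\Big\}^2.$$
Both sums are over the $r$ edges of the snapshot, and $Y_s=0$ if $r=0$. Since $|Y_s|\le4r$ and $\mu$ is fixed, these variables are uniformly sub-exponential. Bernstein's inequality, a union bound and $S/n\to\infty$ give
$$\max_e|\operatorname{av}Y_s(e)-\mathbb EY_1(e)|=o_P(1).$$

Up to total variation $o(1)$, a snapshot consists of a Poisson$(\mu/2)$ number of independent pairs $(i,j)$, with law proportional to $1+\beta x_ix_j$. Second moments are bounded, so this replacement changes $\mathbb EY_1(e)$ by $o(1)$, uniformly in $e$.

Put $v=n^{-1}\sum e_i$ and $y=n^{-1}\sum e_ix_i$. Up to uniform $o(1)$ terms, a random pair has $\mathbb Ee_i=\mathbb Ee_j=v$ and $\mathbb Ee_ie_j=u$, where $u=v^2+\beta y^2$. For $r\ge1$, up to $o(r)$,
$$\mathbb E(Y_1\mid r)=2ru-(1+u)-2(r-1)v^2=(2r-1)\beta y^2-(1-v^2).$$
Averaging over $r$ gives
$$\mathbb EY_1(e)=(1-e^{-\mu/2})\{(\beta/\beta_*)y^2-(1-v^2)\}+o(1).$$

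Because $\sum_ix_i=o(n)$, we have $y^2+v^2\le1+o(1)$. If $\beta>\beta_*$, the expression in braces is at most $(\beta/\beta_*-1)y^2+o(1)$, and it equals $\beta/\beta_*-1+o(1)$ at $e=x$. A maximizer therefore has $y^2\to1$ in probability.

If $\beta<\beta_*$, the expression is at most $-(1-\beta/\beta_*)(1-v^2)+o(1)$, while a constant labeling has $Y_s=0$. A maximizer therefore has $v^2\to1$ in probability. ∎
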